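# Semi-Local Convergence without Gauge Fixing for a Class of Schrödinger-Type Equations: Order Two for Newton's Method, and Order Four for Ostrowski's Method in the Focusing Cubic Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** The stationary equations of quantum physics are invariant under a change of phase. Their nonzero solutions therefore form circles, on which the derivative is singular. The usual remedy is to alter the equation or the method. We show that neither is necessary for a class of gradient equations in Hilbert space. The class contains nonlinear Schrödinger, Ginzburg–Landau and Hartree equations with prescribed frequency and external fields, and with a nonlinearity of one sign and at least cubic growth. Near every solution that is nondegenerate modulo phase, Newton's method converges Q-quadratically as soon as $\|F(x_0)\|^2/|\langle F(x_0),x_0\rangle|$ is small. The criterion has an explicit semi-local form, and its exponent 2 is sharp. For focusing cubic equations with a definite linear part, Ostrowski's method converges with R-order four under a similar criterion. In both cases only one hyperplane of starting directions is excluded. An example shows that the criterion fails for the Ostrowski-type variant that combines two inverses.

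**Keywords:** Newton's method; Ostrowski's method; phase symmetry; nonisolated solution; convergence criterion

## 1. Introduction

Let $E$ be a real Hilbert space. The equation to be solved is

$$F(x):=Lx+N(x)=0, \tag{1}$$

where $L$ is bounded and self-adjoint, and $N=\nabla P$ with $P\in C^3(E)$. We study Newton's method

$$x_{k+1}=x_k-F'(x_k)^{-1}F(x_k) \tag{2}$$

and Ostrowski's method, in its form for systems [2],

$$y_k=x_k-F'(x_k)^{-1}F(x_k),\qquad x_{k+1}=y_k-\big(2[y_k,x_k;F]-F'(x_k)\big)^{-1}F(y_k). \tag{3}$$

Here $[y,x;F]=\int_0^1F'(x+\theta(y-x))\,d\theta$. Argyros et al. [1] analyze the variant of (3) with second substep

$$x_{k+1}=y_k-\big(2[y_k,x_k;F]^{-1}-F'(x_k)^{-1}\big)F(y_k). \tag{4}$$

(Their displayed formula has $F(x_k)$, but their proofs use $F(y_k)$.)

The motivation given in [1] is the symmetry of problems in quantum physics. However, that analysis, like the regular Kantorovich theory [3], works in a ball on which $F'$ is invertible. The most basic quantum symmetry rules this out.

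For example, consider

$$\pm\big[(-i\nabla-A)^2+V\big]\psi+|\psi|^2\psi=0. \tag{5}$$

If $u\ne0$ solves (5), so does $e^{it}u$, and hence $F'(u)(iu)=0$. Moreover, $F'$ is singular at points off the solution circle and arbitrarily close to it (Proposition 2). So no ball around $u$ is a convergence ball, even after the circle is removed.

The established ways to obtain fast convergence change the equation or the iteration. One can add a phase condition and an extra unknown, as Schlömer, Avitabile and Vanroose [4] do for (5). One can truncate the rank of the Jacobian, as Zeng [5] does, or regularize the step [6,7]. Inverse iterations and gradient methods for mass-constrained phase-invariant problems converge linearly up to symmetry [8,9].

For the unmodified Newton method at singular solutions, Griewank [10] and Izmailov, Kurennoy and Solodov [11] prove linear convergence from starlike domains. Yamagishi [12] finds quadratic convergence to a multiple root along a Cantor family of curves. Boyd [13] describes the small denominators and erratic failures caused by a translation symmetry. We know of no published theorem that gives (2) or (3) its full order from open sets of starting points for equations such as (5).

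We prove such theorems. The starting point is measured by

$$h(x)=\frac{\|F(x)\|^2}{|\langle F(x),x\rangle|},\qquad g(x)=\frac{\|F(x)\|^4}{|\langle F(x),x\rangle|^3}. \tag{6}$$

Both quantities are set to $0$ at solutions, and to $\infty$ if only the denominator vanishes. Suppose that (1) is phase invariant and that $N$ satisfies the convexity and growth conditions (A) of Section 2.

- If $F'(x_0)$ is invertible transversally to the phase direction and $h(x_0)$ is below an explicit bound, then a circle of solutions exists and (2) converges Q-quadratically to a point of it (Theorem 1).
- Under the focusing cubic conditions (B) of Section 3, the same holds for (3), with $g$ in place of $h$ and with R-order four (Theorem 2).
- Near every nondegenerate solution, these criteria exclude only one hyperplane of directions. For (2) this extends to round orbits of compact groups (Theorems 3 and 4).
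- The exponent 2 in $h$ cannot be increased when $\dim E\ge4$ (Proposition 2).

The solution may be an excited state or contain vortices, and $E$ may have infinite dimension.

The mechanism is the following. The small denominator in the Newton step is $\langle F(x),x\rangle$, which vanishes on the Nehari manifold [14]. After a step of (2) or (3), this quantity is, to leading order, a positive quadratic form in the correction just made. So the iteration keeps its own denominators large enough.

Section 2 develops the majorizing sequences and the one-step estimates. Sections 3 and 4 give the semi-local and local results. Examples are in Section 5 and conclusions in Section 6.

## 2. Majorizing Sequences

We write $U[x,s]$ for the closed ball with center $x$ and radius $s$.

**Definition 1.** *A nondecreasing real sequence $\{t_k\}$ majorizes $\{x_k\}\subset E$ if $\|x_{k+1}-x_k\|\le t_{k+1}-t_k$ for all $k$.*

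In that case $t_k\to t_*<\infty$ implies $x_k\to x_*$, with $\|x_k-x_*\|\le t_*-t_k$. As in Proinov's framework [15], our majorants come from a scalar function of the iterate.

**Lemma 1.** *Let $p\ge2$ and $C_1,C_2,\eta_0>0$, with $q:=C_1\eta_0^{p-1}\le1/3$. Define*

$$\eta_{k+1}=C_1\eta_k^p,\qquad t_0=0,\qquad t_{k+1}=t_k+C_2\eta_k.$$

*Then $\eta_k=\eta_0q^{(p^k-1)/(p-1)}$, and $t_k$ increases to a limit $t_*$ with $t_*-t_k\le\frac32C_2\eta_k$.*

**Proof.** Induction gives the formula and the bound $\eta_{k+1}\le\eta_k/3$. Now sum the geometric series. □

Put $|v|_x^2=\langle N'(x)v,v\rangle$. Conditions (A) are the following.

**(A1)** $N(0)=0$, $N'(0)=0$, and $N'(x)\ge0$ for all $x$.

**(A2)** For each $a>0$ there is $\ell=\ell(a)>0$ such that $\|N''(x)(v,v)\|\le2\ell\|v\|\,|v|_x$ for all $v$ and all $\|x\|\le a$.

**(A3)** $\langle N''(x)(v,v),x\rangle\ge2|v|_x^2$ for all $x,v$.

They are assumed throughout Sections 2–4. Condition (A2) is an inequality of Glaeser's type [16] for the nonnegative function $x\mapsto|v|_x^2$. The seminorm $|\cdot|_x$ need not be coercive. No sign is imposed on $L$. Since the methods do not change when $F$ is replaced by $-F$, both signs of the nonlinearity are covered.

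The gradient of $x\mapsto|v|_x^2$ is $N''(x)(v,v)$. Apply (A2) to $(|v|_x^2+\delta)^{1/2}$ and let $\delta\downarrow0$. For $x,y\in U[0,a]$ this gives the first of the inequalities

$$\big||v|_x-|v|_y\big|\le\ell\|x-y\|\|v\|,\qquad |v|_x\le\ell\|x\|\|v\|,\qquad \|F'(x)-F'(y)\|\le2\ell^2a\|x-y\|, \tag{7}$$

and the other two follow from it. By (A3), $\theta\mapsto|v|_{\theta x}$ is nondecreasing for $\theta\ge0$. Hence

$$F'(x)x=F(x)+R_xx,\qquad R_x:=N'(x)-\int_0^1N'(\theta x)\,d\theta,\qquad 0\le R_x\le N'(x). \tag{8}$$

The *compression* of an operator $T$ to a closed subspace is the restriction of $T$ followed by the orthogonal projection onto that subspace. The next lemma is the standard Schur complement estimate.

**Lemma 2.** *Let $T$ be bounded and self-adjoint, and let $K$ be a finite-dimensional subspace. Suppose that the compression of $T$ to $K^\perp$ has an inverse of norm at most $\gamma$, and that*

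$$\|Tz\|\le\alpha\|z\|,\qquad|\langle Tz,z\rangle|\ge\beta\|z\|^2\qquad(z\in K),$$

*where $\beta>0$ and $2\gamma\alpha^2\le\beta$. Then $T$ is invertible. If $f\perp K$ and $T^{-1}f=d'+d''$ with $d'\in K$ and $d''\perp K$, then*

$$\|d'\|\le2\gamma\alpha\|f\|/\beta,\qquad\|d''\|\le2\gamma\|f\|.$$

**Proof.** Write $T=(T_{ij})$ in blocks on $K\oplus K^\perp$, so that $\|T_{12}\|=\|T_{21}\|\le\alpha$. The Schur complement $\Sigma=T_{11}-T_{12}T_{22}^{-1}T_{21}$ satisfies $|\langle\Sigma z,z\rangle|\ge\frac\beta2\|z\|^2$. So $\Sigma$ and $T$ are invertible. The bounds follow from $d'=-\Sigma^{-1}T_{12}T_{22}^{-1}f$ and $d''=T_{22}^{-1}(f-T_{21}d')$. □

For parameters $a,\gamma>0$ and $\kappa\ge1$, with $\ell=\ell(a)$, set

$$\Lambda=12\kappa\gamma+64\kappa^2\gamma^2\ell^2a^2. \tag{9}$$

At a point $x$ we abbreviate $r=\|F(x)\|$, $b=|\langle F(x),x\rangle|$ and $h=h(x)$. Since $b\le r\|x\|$, we have $r\le h\|x\|$.

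The following lemma is the main estimate.

**Lemma 3.** *Let $x$ and $y=x+d$ lie in $U[0,a]$, where $F'(x)d=-F(x)$, and let $0<\Lambda h\le1$. Suppose that $d=d'+d''$ with*

$$\langle F(x),d'\rangle=0,\qquad \ell a\|d'\|\le\kappa|d'|_x,\qquad\|d''\|\le2\gamma r,\qquad\|d\|\le3\gamma ah. \tag{10}$$

*Put $\mu=|d|_x$. Then*

$$b\le2|\langle R_xx,d\rangle|\le2\ell a^2\mu,\qquad \|d\|\le\frac{\kappa\mu}{\ell a}+4\kappa\gamma r, \tag{11}$$

*and*

$$\langle F(y),y\rangle\ge\frac{\mu^2}8>0,\qquad h(y)\le2\ell^2\|d\|^2\le\frac\Lambda3h^2. \tag{12}$$

**Proof.** Pair the Newton equation with $x$ and use (8):

$$\langle F(x),x\rangle=-\langle F(x),d''\rangle-\langle R_xx,d\rangle .$$

The first term on the right has modulus at most $2\gamma r^2=2\gamma hb\le b/2$. By (7) and (8), the second has modulus at most $|x|_x\,\mu\le\ell a^2\mu$. This proves the first part of (11), and shows that $\mu>0$.

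Next, $|d'|_x\le\mu+\ell a\|d''\|$. So $\|d'\|\le\kappa\mu/(\ell a)+\kappa\|d''\|$, which gives the second part of (11).

For nonnegative numbers, $t\le\alpha+\beta$ implies $t^2\le2\alpha t+\beta^2$. Apply this to (11), and use $r^2=hb\le2\ell a^2h\mu$. We obtain

$$\ell\|d\|^2\le\frac{2\kappa\mu}{a}\|d\|+16\ell\kappa^2\gamma^2r^2\le\frac{\Lambda h}2\,\mu\le\frac\mu2. \tag{13}$$

Let $z_\theta=x+\theta d$, $\mu_\theta=|d|_{z_\theta}$ and $M=\int_0^1(1-\theta)\mu_\theta^2\,d\theta$. By (7) and (13), $\mu_\theta\ge(1-\theta/2)\mu$. Consequently,

$$M\ge\mu^2/8,\qquad 2\ell(1-\theta)\|d\|^2\le\mu_\theta .$$

Taylor's formula gives

$$F(y)=\int_0^1(1-\theta)N''(z_\theta)(d,d)\,d\theta.$$

By (A2) and the Cauchy–Schwarz inequality, $\|F(y)\|^2\le2\ell^2\|d\|^2M$. On the other hand, $y=z_\theta+(1-\theta)d$, so (A2) and (A3) give

$$\langle F(y),y\rangle\ge\int_0^1(1-\theta)\big[2\mu_\theta^2-2\ell(1-\theta)\|d\|^2\mu_\theta\big]d\theta\ge M.$$

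The factor $M$ cancels in the quotient. Therefore

$$h(y)\le2\ell^2\|d\|^2\le18\gamma^2\ell^2a^2h^2\le\Lambda h^2/3.\qquad\square$$

## 3. Semi-Local Convergence

The first of the conditions (H) is phase invariance.

**(H1)** There is a bounded skew-adjoint operator $J$ with $J^2=-I$, $JL=LJ$ and $P(e^{tJ}x)=P(x)$ for all $t$ and $x$.

In applications, $J$ is multiplication by $i$. Differentiating the invariance gives the Noether identities

$$\langle F(x),Jx\rangle=0,\qquad F'(x)Jx=JF(x). \tag{14}$$

They also hold for $N$ in place of $F$, so $|Jx|_x^2=\langle N(x),x\rangle$.

For $x\ne0$, let $\Pi_x$ be the orthogonal projection onto $(Jx)^\perp$. Let $\Gamma(x)$ be the inverse of the compression of $F'(x)$ to $(Jx)^\perp$, when it exists. This operator appears only in the analysis, and the methods never use it.

**(H2)** $F(x_0)\ne0$, $\omega:=\langle N(x_0),x_0\rangle^{1/2}>0$, and $\Gamma(x_0)$ exists.

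Define

$$a=2\|x_0\|,\qquad\ell=\ell(a),\qquad\gamma=2\|\Gamma(x_0)\|,\qquad\kappa=\frac{2\ell a^2}{\omega},\qquad s=\frac{9\gamma a}{2\Lambda},$$

with $\Lambda$ as in (9). By (7), $\omega\le\ell a^2/4$. Hence $\kappa\ge8$ and $s<a/4$, so that $a/4\le\|x\|\le a$ on $U[x_0,s]$. The convergence criterion is

**(H3)** $\Lambda\|F(x_0)\|^2\le|\langle F(x_0),x_0\rangle|$.

**Lemma 4.** *Suppose (H1)–(H3). Let $x\in U[x_0,s]$ satisfy $\Lambda h(x)\le1$. Then $\Gamma(x)$ exists and $\|\Gamma(x)\|\le\gamma$. If also $F(x)\ne0$, then $F'(x)$ is invertible and the Newton step at $x$ satisfies (10).*

**Proof.** Put

$$T(x)=\Pi_xF'(x)\Pi_x+\frac2\gamma(I-\Pi_x),$$

so that $\|T(x_0)^{-1}\|=\gamma/2$. By (14),

$$\|F'(x)-\Pi_xF'(x)\Pi_x\|\le2r/\|x\|\le2/\Lambda,$$

and the same bound holds at $x_0$. The norm $\|\Pi_x-\Pi_{x_0}\|$ is the sine of the angle between $x$ and $x_0$, so it is at most $2s/a$. With (7) we get

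$$\frac\gamma2\|T(x)-T(x_0)\|\le\gamma\ell^2as+\frac{2\gamma}\Lambda+\frac{2s}a=\frac{\frac92\gamma^2\ell^2a^2+11\gamma}{\Lambda}\le\frac12.$$

The Banach lemma gives $\|T(x)^{-1}\|\le\gamma$, which proves the first claim.

Now let $F(x)\neq 0$. By (14), Lemma 2 applies to $F'(x)$ with

$$K=\mathbb RJx,\qquad\alpha=r/\|x\|,\qquad\beta=b/\|x\|^2,$$

because $2\gamma h\le1$. It gives $\|d'\|\le2\gamma ah$ and $\|d''\|\le2\gamma r\le2\gamma ah$. The two parts are orthogonal, so $\|d\|\le3\gamma ah$.

Finally, (7) gives $|Jx|_x\ge\omega-2\ell as$, and $2\ell as=\frac92\kappa\gamma\omega/\Lambda\le\omega/2$. Thus

$$\kappa|Jx|_x\ge\ell a^2\ge\ell a\|Jx\|,$$

which is the remaining inequality in (10). □

**Theorem 1.** *Suppose (A) and (H1)–(H3), and put $q=\Lambda h(x_0)/3\le1/3$. Then Newton's method (2) is well defined, stays in $U[x_0,s]$ and converges to a solution $x_*\ne0$ of (1). The operator $F'(x_*)$ is singular, and yet*

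$$\|x_k-x_*\|\le\tfrac92\gamma a\,h(x_0)\,q^{2^k-1},\qquad\|x_{k+1}-x_*\|\le36\gamma a\ell^2\|x_k-x_*\|^2. \tag{15}$$

**Proof.** Use Lemma 1 with $p=2$, $C_1=\Lambda/3$, $C_2=3\gamma a$ and $\eta_0=h(x_0)$. Then $t_*\le s$.

Assume that $\|x_k-x_0\|\le t_k$ and $0<h(x_k)\le\eta_k$, as is true for $k=0$. By Lemma 4, the step $d_k=x_{k+1}-x_k$ exists and $\|d_k\|\le t_{k+1}-t_k$. So $\|x_{k+1}-x_0\|\le t_{k+1}\le s$, and Lemma 3 gives $0<h(x_{k+1})\le\eta_{k+1}$. This completes the induction.

Hence $x_k\to x_*\in U[x_0,s]$, with the first bound in (15). Since $\|F(x_k)\|\le a\eta_k\to0$, we have $F(x_*)=0$. By (14), $F'(x_*)Jx_*=0$.

From (10) and (12),

$$\|d_{k+1}\|\le6\gamma a\ell^2\|d_k\|^2\le\|d_k\|/3.$$

It follows that $\frac12\|d_k\|\le\|x_k-x_*\|\le\frac32\|d_k\|$. These inequalities give the second bound in (15). □

Uniqueness holds modulo the symmetry.

**Proposition 1.** *Under the hypotheses of Theorem 1, every solution in $U[x_0,s]$ has the form $e^{tJ}x_*$.*

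**Proof.** Given such a solution, let $x_*+e$ be the point of its circle nearest to $x_*$. Then $e\perp Jx_*$, $\|e\|\le2s$ and $\|x_*+e\|\le a$. By Lemma 4 and (7),

$$\|e\|\le\gamma\|F'(x_*)e\|\le\gamma\ell^2a\|e\|^2\le\frac{9\gamma^2\ell^2a^2}{\Lambda}\|e\|.$$

So $e=0$. □

We turn to Ostrowski's method. Its second substep introduces another small denominator, of the order of the square of the Newton step. In addition to (H1), we use the following conditions (B).

**(B1)** $P(x)=\frac14Q(x,x,x,x)$, where $Q$ is a bounded symmetric four-linear form. Define $Q_v$ by $\langle Q_vx,z\rangle=Q(v,v,x,z)$.

**(B2)** $S_v:=3Q_v-Q_{Jv}\ge0$ for every $v$.

**(B3)** $L\le-\nu I$ for some $\nu>0$.

Condition (B2) holds for local cubic terms and for the Coulomb Hartree term (Example 1). Condition (B3) says that the equation is focusing, with a definite linear part.

These conditions imply (A). Indeed, $8Q_v=3S_v+S_{Jv}\ge0$, and

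$$N(x)=Q_xx,\qquad N'(x)=3Q_x,\qquad N''(x)(v,v)=6Q_vx,\qquad R_x=2Q_x.$$

So (A1) holds, and (A3) holds with equality. Fix $\ell$ such that $\|Q_v\|\le\ell^2\|v\|^2/3$ for all $v$. Then (A2) follows from the inequality

$$\|Tz\|^2\le\|T\|\langle Tz,z\rangle\qquad(T\ge0). \tag{16}$$

**Theorem 2.** *Suppose (H1), (H2) and (B). There are $c,C_0>0$, given by continuous functions of $a,\gamma,\kappa,\ell,\nu,\|L\|$, with the following property. If*

$$\|F(x_0)\|^4\le c\,|\langle F(x_0),x_0\rangle|^3,$$

*then Ostrowski's method (3) is well defined, stays in $U[x_0,s]$ and converges to a solution $x_*\neq0$ of (1). Moreover, $q:=C_0g(x_0)^3\le1/3$ and*

$$\|x_k-x_*\|\le\tfrac32C_0\,g(x_0)\,q^{(4^k-1)/3}. \tag{17}$$

**Proof.** The letter $C$ denotes positive continuous functions of the listed parameters. Let $x\in U[x_0,s/2]$ and $g=g(x)>0$. Assume that $g$ and $g(x_0)$ are at most $c_0$, where $c_0$ is a function of the same kind that will be decreased finitely many times. We estimate one step $x\mapsto y\mapsto x_+$ of (3).

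Put $\rho=r/b$. Then $\rho\ge1/a$, $h=r\rho$ and $g=r\rho^3$. In particular $h\le a^2g$, and likewise at $x_0$. So (H3) and $\Lambda h\le1$ hold if $c_0$ is small.

*Step 1: the Newton substep.* By Lemma 4, $d=y-x$ exists and $\|d\|\le Cg$. So we may assume $y\in U[x_0,s]$. Lemma 3 gives $h(y)\le h$, and then Lemma 4 gives $\|\Gamma(y)\|\le\gamma$.

By (11), $r=\rho b\le C\rho\mu$, and hence $\|d\|\le C\rho\mu$. By (12), $\|F(y)\|\ge\mu^2/(8a)$. Thus

$$\|d\|\le Cr\rho,\qquad\frac{\|d\|^2}{C\rho^2}\le\|F(y)\|\le C\|d\|^2. \tag{18}$$

*Step 2: the second denominator.* Let $B=2[y,x;F]-F'(x)$. Expanding the cubic map $F$ gives

$$B=F'(y)-Q_d=L+3Q_y-Q_d,\qquad F(y)=3Q_dy-2Q_dd. \tag{19}$$

The form $Q$ is invariant under $J=e^{\pi J/2}$. Therefore $Q_vJ=JQ_{Jv}$ and $\langle S_vz,z\rangle=\langle S_zv,v\rangle$. The identity $N'(v)Jv=JN(v)$ now gives $Q_{Jv}v=\frac13Q_vv$, that is,

$$S_vv=\tfrac83Q_vv.$$

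With (14) and (19), we obtain the exact formula

$$BJy=J(S_dy-2Q_dd)=JS_d(x+d/4). \tag{20}$$

Put $\sigma=\langle S_dx,x\rangle^{1/2}=\langle S_xd,d\rangle^{1/2}$. By (11) and the Cauchy–Schwarz inequality for $S_x$,

$$b\le4|\langle Q_xx,d\rangle|=\tfrac32|\langle S_xx,d\rangle|\le C\sigma .$$

Hence, for small $c_0$,

$$\langle S_dd,d\rangle^{1/2}\le C\|d\|^2\le Cr^2\rho^2=Cgb\le\sigma/2.$$

Now (20), (16) and the Cauchy–Schwarz inequality for $S_d$ give

$$\langle BJy,Jy\rangle=\langle S_d(x+d/4),x+d\rangle\ge\tfrac38\sigma^2,\qquad\|BJy\|\le C\|d\|\sigma .$$

For small $c_0$ we also have $\|Q_d\|\le1/(2\gamma)$. So the compression of $B$ to $(Jy)^\perp$ has an inverse of norm at most $2\gamma$.

Apply Lemma 2 to $B$, with $K=\mathbb RJy$, $\alpha=C\|d\|\sigma$ and $\beta=3\sigma^2/(8a^2)$. The requirement $4\gamma\alpha^2\le\beta$ holds for small $c_0$, because $\sigma$ cancels. Thus $B$ is invertible.

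Let $w=-B^{-1}F(y)$, so that $x_+=y+w$. Since $F(y)\perp Jy$,

$$\|F(y)\|/\|B\|\le\|w\|\le C(1+\|d\|/\sigma)\|F(y)\|.$$

We have $\|d\|/\sigma\le Cr\rho/b=C\rho^2$. Therefore (18) yields

$$\frac{\|d\|^2}{C\rho^2}\le\|w\|\le C\rho^2\|d\|^2. \tag{21}$$

In particular,

$$\|w\|\le Cg^2,\qquad\|d\|^3\le C\rho^2\|d\|\|w\|\le Cg\|w\|. \tag{22}$$

*Step 3: the next denominator.* Since $F(y)+F'(y)w=Q_dw$,

$$F(x_+)=Q_dw+Q_w(3y+w),\qquad\|F(x_+)\|\le C\|w\|\big(\|d\|^2+\|w\|\big). \tag{23}$$

Pair this with $x_+=y+w$. The term $\langle Q_dy,w\rangle$ has no evident sign. However, (19) gives

$$3Q_dy=-(L+3Q_y-Q_d)w+2Q_dd.$$

Substituting, we find

$$\begin{aligned}\langle F(x_+),x_+\rangle={}&-\tfrac13\langle Lw,w\rangle+2\langle Q_yw,w\rangle+\tfrac43\langle Q_dw,w\rangle+\langle Q_ww,w\rangle\\&+\tfrac23\langle Q_dd,w\rangle+4\langle Q_wy,w\rangle .\end{aligned}$$

The first line is at least $\frac\nu3\|w\|^2$. By (22), the second has modulus at most $Cg\|w\|^2$. So, for small $c_0$,

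$$\langle F(x_+),x_+\rangle\ge\tfrac\nu6\|w\|^2>0.$$

Combining this with (18), (21) and (23), we get

$$0<g(x_+)\le C\Big(\frac{\|d\|^8}{\|w\|^2}+\|w\|^2\Big)\le C\rho^4\|d\|^4\le Cr^4\rho^8\le Cg^4 .$$

*Step 4: induction.* We have found $c_0$ and $C_0$ such that the step is defined and

$$\|x_+-x\|\le C_0g(x),\qquad0<g(x_+)\le C_0g(x)^4.$$

Choose $c\le c_0$ with $C_0c^3\le1/3$ and $3C_0c\le s$. Use Lemma 1 with $p=4$, $C_1=C_2=C_0$ and $\eta_0=g(x_0)$. Then $t_*\le s/2$. By induction, $g(x_k)\le\eta_k$ and $\{t_k\}$ majorizes $\{x_k\}$. This gives (17). Finally, $\|F(x_k)\|\le a^3g(x_k)\to0$, so $F(x_*)=0$. □

## 4. Local Convergence

For Newton's method we can allow larger symmetry groups. Conditions (C) are the following.

**(C1)** A compact Lie group $G$ acts norm-continuously on $E$ by orthogonal operators that commute with $L$ and preserve $P$. Let $\mathfrak g$ be the space of its generators, which are bounded and skew-adjoint.

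**(C2)** The point $u\ne0$ is a *nondegenerate* solution of (1): the compression of $F'(u)$ to $(\mathfrak gu)^\perp$ is invertible.

**(C3)** The orbit $Gu$ is *round*: there is a subspace $\mathfrak m\subset\mathfrak g$, mapped bijectively onto $\mathfrak gu$ by $\xi\mapsto\xi u$, such that $\xi^2u\in\mathbb Ru$ for all $\xi\in\mathfrak m$.

Under (H1), conditions (C1) and (C3) hold automatically for $G=\{e^{tJ}\}$.

Put $\hat u=F'(u)u$. Since $u\perp\mathfrak gu$, (C2) implies $\hat u\ne0$. It also implies

$$\langle N(u),u\rangle=\int_0^1|u|^2_{\theta u}\,d\theta>0. \tag{24}$$

Indeed, otherwise $N'(\theta u)u=0$ for all $\theta\in[0,1]$, and (8) would give $\hat u=0$.

**Theorem 3.** *Suppose (A) and (C). There is $c>0$ such that Newton's method is well defined and converges Q-quadratically to a point of $Gu$ whenever*

$$\operatorname{dist}(x_0,Gu)\le c\quad\text{and}\quad0<h(x_0)\le c.$$

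**Proof.** Here $C$ denotes constants that depend only on $F$, $G$, $\mathfrak m$ and $u$. Let $x$ satisfy $\operatorname{dist}(x,Gu)\le c_0$ and $0<h\le c_0$, with $c_0$ small.

By equivariance, we may assume that $u$ is a point of the orbit nearest to $x$. Then $x=u+e$ with $e\perp\mathfrak gu$. Taylor's formula and (C2) give

$$\|e\|\le C\|F(x)\|. \tag{25}$$

This bound uses only that $x$ is close to the orbit.

For $\xi\in\mathfrak m$ we have $\xi^2u=-\lambda_\xi u$, where $\lambda_\xi=\|\xi u\|^2/\|u\|^2$. The identities (14) hold with $\xi$ in place of $J$. Applied to $N$, they give

$$|\xi u|_u^2=\lambda_\xi\langle N(u),u\rangle.$$

Put $K=\mathfrak mx$. As $e\to0$, the orthogonal projection onto $K$ tends in norm to the projection onto $\mathfrak gu$. So, for small $c_0$, the compression of $F'(x)$ to $K^\perp$ has an inverse of norm at most $C$. By (24) and continuity, also $\|z\|\le C|z|_x$ for $z\in K$.

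Let $z=\xi x\in K$. Then $F(x)\perp z$ and

$$\|F'(x)z\|=\|\xi F(x)\|\le Cr\|z\|.$$

Moreover,

$$\langle F'(x)z,z\rangle=-\langle F(x),\xi^2x\rangle=\lambda_\xi\langle F(x),x\rangle-\langle F(x),(\xi^2+\lambda_\xi)e\rangle .$$

By (25), the last term has modulus at most $Cr^2\|z\|^2=Chb\|z\|^2$. For small $c_0$ it follows that $|\langle F'(x)z,z\rangle|\ge b\|z\|^2/C$.

For small $c_0$, Lemma 2 now shows that $F'(x)$ is invertible, with $\|d'\|\le Ch$ and $\|d''\|\le Cr$. Hence (10) holds for $a=2\|u\|$ and for constants $\gamma,\kappa$ that do not depend on $x$. After a further decrease of $c_0$, Lemma 3 applies.

Choose $c$ with $c+\frac92\gamma ac\le c_0$. The induction in the proof of Theorem 1 then keeps all iterates within $c_0$ of $Gu$. It gives Q-quadratic convergence to a solution, which lies on $Gu$ by (25). □

The admissible starting points have a simple description.

**Theorem 4.** *Suppose (A) and (C). There is $C>0$ such that the following statements hold for $x_0=u+e$ with $e\neq0$.*

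*(a) If $|\langle\hat u,e\rangle|\ge C\|e\|^2$, then Newton's method converges Q-quadratically to a point of $Gu$.*

*(b) Suppose also (H1) and (B), with $G=\{e^{tJ}\}$. If $|\langle\hat u,e\rangle|\ge C\|e\|^{4/3}$, then Ostrowski's method converges with R-order at least four to a point of $Gu$.*

*In particular, for each $v$ outside the hyperplane $\hat u^\perp$, both inequalities hold for $e=\varepsilon v$ and all sufficiently small $\varepsilon\ne0$.*

**Proof.** Either inequality forces $\|e\|$ to be as small as we wish if $C$ is large. For small $e$ there is $C_1$ with

$$\|F(x_0)\|\le C_1\|e\|,\qquad|\langle F(x_0),x_0\rangle-\langle\hat u,e\rangle|\le C_1\|e\|^2.$$

In case (a), $0<h(x_0)\le C_1^2/(C-C_1)$, and Theorem 3 applies for large $C$.

In case (b), $0<g(x_0)\le C_1^4/(C-C_1)^3$. By (C2) and (24), condition (H2) holds, and $a,\gamma,\kappa$ have positive finite limits as $x_0\to u$. So Theorem 2 applies with uniform constants for large $C$. The limit is close to $u$, and it lies on $Gu$ by (25). □

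Consequently, if the direction $v$ is drawn from any distribution that gives $\hat u^\perp$ probability zero, the probability of convergence with the stated order tends to one as $\varepsilon\to0$.

The criterion for Newton's method is sharp up to its constant.

**Proposition 2.** *Suppose (H1), let $\dim E\ge4$, and let $u$ satisfy (C2) for $G=\{e^{tJ}\}$. There are points $x_\varepsilon\to u$ such that $F'(x_\varepsilon)$ is singular and $h(x_\varepsilon)$ has a finite positive limit. Hence no condition of the form*

$$0<\|F(x_0)\|^p\le c\,|\langle F(x_0),x_0\rangle|,\qquad p>2,$$

*guarantees that even the first step is defined near $u$.*

**Proof.** Let $Z=\{u,Ju\}^\perp$. If $\langle\Gamma(u)z,z\rangle$ vanished on $Z$, polarization would give $\Gamma(u)Z\subset\mathbb Ru$. This is impossible because $\dim Z\ge2$. Choose $z\in Z$ with $\langle\Gamma(u)z,z\rangle\ne0$, and put $v=-\Gamma(u)Jz$. Then $JF'(u)v=z$ and $\langle\hat u,v\rangle=0$.

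By (14), for $x$ near $u$ the operator $F'(x)$ is singular exactly when the Schur complement

$$\Sigma(x)=\langle F(x),x\rangle-\langle\Gamma(x)\Pi_xJF(x),\Pi_xJF(x)\rangle$$

vanishes. This function is continuous, and $\Sigma(u+e)=\langle\hat u,e\rangle+O(\|e\|^2)$.

Fix a large $\tau_0$. For small $\varepsilon$, $\Sigma$ changes sign on the segment $u+\varepsilon v+\tau\varepsilon^2\hat u$, $|\tau|\le\tau_0$. Let $x_\varepsilon$ be a zero on that segment. Then $JF(x_\varepsilon)=\varepsilon z+O(\varepsilon^2)$, and so

$$h(x_\varepsilon)\to\frac{\|z\|^2}{|\langle\Gamma(u)z,z\rangle|}.$$

The last claim follows because $\|F(x_\varepsilon)\|^{p-2}h(x_\varepsilon)\to0$. □

## 5. Examples

We identify $E$ with its dual. This multiplies $F$ by a fixed invertible operator, which does not change the iterates. For complex numbers we write $v\cdot z=\operatorname{Re}(\bar vz)$.

**Example 1 (Schrödinger, Ginzburg–Landau and Hartree equations).** Let $n\le3$, and let $\Omega$ be $\mathbb R^n$ or a bounded Lipschitz domain in it. Let $E$ be $H^1(\Omega;\mathbb C)$ or $H_0^1(\Omega;\mathbb C)$, with $Jx=ix$. Consider

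$$\pm\big[(-i\nabla-A)^2+V\big]\psi+\sum_{j=1}^{j_0}\lambda_j|\psi|^{p_j-2}\psi=0,$$

where $A,V,\lambda_j$ are real and bounded, $\lambda_j\ge0$ and $4\le p_j\le6$. Conditions (H1) and (A1) are clear.

For a single term $P(x)=\frac1p\int\lambda|x|^p$, homogeneity gives $\langle N''(x)(v,v),x\rangle=(p-2)|v|_x^2$. So (A3) holds. Also $|v|_x^2\ge\int\lambda|x|^{p-2}|v|^2$, and therefore

$$|\langle N''(x)(v,v),z\rangle|\le C\int\lambda|x|^{p-3}|v|^2|z|\le C|v|_x\Big(\int\lambda|x|^{p-4}|v|^2|z|^2\Big)^{1/2}.$$

The Hölder and Sobolev inequalities give (A2). Conditions (A) are preserved under finite sums.

Hence Theorems 1, 3 and 4(a) apply for both signs. This includes the Ginzburg–Landau problem of [4]. For a cubic equation on a bounded domain, $F'(u)$ is Fredholm, so (C2) says just that $\ker F'(u)=\mathbb R\,iu$. For (5), the excluded directions are those with

$$\operatorname{Re}\int|u|^2\bar uv=0.$$

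For the cubic term, $3\langle Q_vz,z\rangle=\int\lambda\big(|v|^2|z|^2+2(v\cdot z)^2\big)$. Since $(v\cdot z)^2+(iv\cdot z)^2=|v|^2|z|^2$, we get

$$\langle S_vz,z\rangle=\tfrac83\int\lambda\,(v\cdot z)^2\ge0.$$

So (B2) holds. Theorems 2 and 4(b) apply to the cubic equation with the minus sign whenever the form of $(-i\nabla-A)^2+V$ is coercive on $E$.

For $n=3$, let $W(f_1,f_2)=\iint f_1(s)f_2(t)|s-t|^{-1}ds\,dt$, and consider the Hartree potential $P(x)=\frac14W(|x|^2,|x|^2)$. Then

$$\langle S_vz,z\rangle=2W(v\cdot z,v\cdot z)+\tfrac23\big[W(|v|^2,|z|^2)-W(iv\cdot z,iv\cdot z)\big].$$

The first term is nonnegative because the kernel is positive definite. The bracket is nonnegative because the kernel is positive and symmetric, so that

$$W(iv\cdot z,iv\cdot z)\le W(|v||z|,|v||z|)\le W(|v|^2,|z|^2).$$

Thus the Hartree term satisfies (B1) and (B2), and hence (A).

**Example 2 (a Hammerstein equation).** Let $\mathcal G$ be the Dirichlet Green's kernel of $-d^2/dt^2$ on $[0,1]$. Consider the complex, unforced version of the cubic integral equation in [1]:

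$$F(x)(s)=-x(s)+\int_0^1\mathcal G(s,t)|x(t)|^2x(t)\,dt=0.$$

Take $E=H_0^1((0,1);\mathbb C)$ with the inner product $\operatorname{Re}\int\bar x'z'$. Then $L=-I$, and (B) holds.

Every nonzero solution $u$ is nondegenerate. Indeed, it solves $u''+|u|^2u=0$. After a change of phase $u'(0)$ is real, and then $u$ is real. The imaginary part of the linearized equation is $v''+u^2v=0$, whose Dirichlet solutions are the multiples of $u$. The real part is $v''+3u^2v=0$. Its solutions with $v(0)=0$ are the multiples of $u+tu'$, and this function takes the value $u'(1)\ne0$ at $t=1$.

So both parts of Theorem 4 hold at every nonzero solution, whatever its number of nodes.

**Example 3 (a non-abelian symmetry).** Let $\Omega$ be a bounded connected domain as in Example 1, and consider

$$-\Delta\psi+V\psi+|\psi|^2\psi=0,\qquad\psi:\Omega\to\mathbb R^m,\qquad G=O(m).$$

Let $u=\varphi e_1$ be a solution with $\varphi>0$. The generators $ve_1^T-e_1v^T$ with $v\perp e_1$ verify (C3).

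The operator $-\Delta+V+\varphi^2$ has the positive null function $\varphi$. So it is nonnegative with a simple kernel, and $-\Delta+V+3\varphi^2$ is positive definite. This proves (C2). Theorems 3 and 4(a) therefore give quadratic convergence, although $F'(u)$ has a kernel of dimension $m-1$.

**Example 4 (the variant (4), and nonlinearities of mixed sign).** On $\mathbb C^2$ let

$$F(\alpha,\beta)=\big(-3\alpha+2\beta+|\alpha|^2\alpha,\ \ 2\alpha-3\beta+|\beta|^2\beta\big),\qquad u=(1,1).$$

At a real point $x=(\alpha,\beta)$, the derivative splits into a real block and an imaginary block. At $u$ these are

$$H=\begin{pmatrix}0&2\\2&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}-2&2\\2&-2\end{pmatrix}.$$

So (B) and (C) hold, with $\hat u=(2,2)$. At a real $x$ near $u$, the imaginary block has off-diagonal entries 2 and maps $x$ to $F(x)$. Its determinant is therefore

$$\frac{F_1(x)F_2(x)-2\langle F(x),x\rangle}{\alpha\beta}. \tag{26}$$

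Take $x_0=u+\varepsilon(1,t)$ with $-\frac12\le t\le0$. Then $g(x_0)=O(\varepsilon)$ uniformly in $t$. By Theorem 4, both (2) and (3) converge from all these points when $\varepsilon>0$ is small.

Now apply (4). If its first step is defined, it is computed from the real blocks alone. That computation gives a real point $x_1=y_0+w$ that depends continuously on $t$. Put $d=y_0-x_0$, $D=[y_0,x_0;F]-F'(x_0)$ and $w_1=-[y_0,x_0;F]^{-1}F(y_0)$. On the real blocks,

$$F(x_1)=Q_w(3y_0+w)+Q_dw-2DF'(x_0)^{-1}Dw_1 .$$

To leading order, $d=-\varepsilon(1,t)$, $D=3\operatorname{diag}(d)$, $F'(x_0)=H$ and $w=w_1=-\frac32\varepsilon^2(t^2,1)$. Thus $F(x_1)=O(\varepsilon^4)$, and

$$\langle F(x_1),x_1\rangle=\varepsilon^4\Big[\tfrac{27}4(1+t^4)-3t^2+\tfrac{27}2(t+t^3)\Big]+O(\varepsilon^5).$$

The bracket equals $27/4$ at $t=0$ and $-129/64$ at $t=-\frac12$. By (26), for every small $\varepsilon$ there is a $t$ for which $F'(x_1)$ is singular. So Theorems 2 and 4(b) are false for the variant (4).

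Finally, replace the second component of $F$ by $2\alpha-\beta-|\beta|^2\beta$, so that the nonlinearity has mixed sign. The point $u$ is still a nondegenerate solution, now with $\hat u=(2,-2)$, and (26) is unchanged. For $-2\le t\le0$ we have $h(x_0)=O(\varepsilon)$, while the Newton iterate satisfies

$$F(x_1)=3\varepsilon^2(1,-t^2)+O(\varepsilon^3).$$

Again $F'(x_1)$ is singular for some $t$. So conditions (A) cannot be omitted from Theorem 3.

## 6. Conclusions

Phase symmetry makes the derivative singular at every nonzero solution. Under conditions (A), Newton's method nevertheless converges quadratically near each nondegenerate solution circle, outside a thin region around the Nehari manifold. The semi-local criterion is explicit and is sharp in its exponent. It also gives existence, error bounds and uniqueness modulo phase. Under the focusing cubic conditions (B), Ostrowski's method keeps R-order four. The forms (3) and (4) have the same order at regular solutions, but only (3) obeys this criterion.

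The results concern exact arithmetic. They do not cover translation symmetries, mass constraints, or Ostrowski's method for defocusing equations. We do not claim that the exponent $4/3$ in Theorem 4(b) is optimal.
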